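# Rebounding Bandits with Arbitrarily Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rebounding bandit, every pull leaves a trace on later rewards, and the trace fades geometrically. Known regret bounds treat the fading time $H$ as short and give nothing when it is comparable to the horizon $T$. We show that no bound on $H$ is needed, and we determine the price of long memory. We let arms interact with either sign through $d$ hidden time scales per pair, and we compete with the best sequence of $T$ pulls. For fixed $d$ and a fixed number of arms, the minimax regret is, up to logarithmic factors,
$$\sqrt T+\min\{\bar H,\ (T\bar H^{2d})^{2/(4d+3)}\},\qquad \bar H=\min\{H,T\}.$$
Thus memory up to $\sqrt T$ is free, and one time scale of arbitrary length costs $T^{6/7}$. With no bound on either $H$ or $d$, the minimax regret is $\Theta(T\log\log T/\log T)$. For independent arms that satiate gradually, the exponent drops from $6/7$ to $4/5$, and a polynomial-time algorithm attains it. This last result rests on a maximum principle for optimal plans.

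## 1 Introduction

A recommender system changes the user it serves, and it cannot reset that user. Some changes pass quickly, as when a listener tires of a song for an afternoon. Others, such as fatigue with a genre or attachment to a brand, may outlast the subscription. The system must then plan for effects that it has not had time to observe.

Leqi, Kılınç-Karzan, Lipton and Montgomery [14] introduced *rebounding bandits*, in which each arm has a satiation level with linear dynamics and retention factor $\gamma_k<1$. Their algorithm has $w$-step lookahead regret $\tilde O(T^{2/3})$ for $w\le T^{2/3}$. They asked for a regret lower bound, for a treatment of interacting arms, and for a treatment of brand loyalty. Their bound, like later bounds for related models, deteriorates as the *memory* $H=1/(1-\max_k\gamma_k)$ grows.

In this paper we study all three questions without assuming that memory is short. With noisy rewards, the minimax regret is as follows.

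| Dynamics | Memory | Minimax regret |
|---|---|---|
| Independent arms, gradual satiation | arbitrary | $\tilde\Theta(T^{4/5})$ |
| Interactions or loyalty, one time scale per pair | arbitrary | $\tilde\Theta(T^{6/7})$ |
| Interactions, $d$ time scales per pair | $T^{2/3}\le H\le T$ | $\tilde\Theta((TH^{2d})^{2/(4d+3)})$ |
| Interactions, any number of time scales | $H\le T^{2/3}$ | $\tilde\Theta(\sqrt T+H)$ |
| Interactions, any number of time scales | arbitrary | $\Theta(T\log\log T/\log T)$ |

Here "gradual" means that one pull changes a later reward by at most $T^{-1/5}$.

The paper contributes (i) a stability theorem showing that, under satiation, the cost of following a wrong plan is proportional to how long it is followed (§4); (ii) learners for arbitrary interactions, memory and hidden dimension (§6.1–6.3); (iii) a polynomial-time learner for gradual satiation (§6.4); and (iv) matching lower bounds, along with a proof that oscillating dynamics force linear regret (§7). Proofs are in the appendices.

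## 2 Related Work

Recharging bandits [11] let rewards depend on the time since the last pull. Linear bandits with memory [5, 15] let them depend on a bounded window of actions. Closest to our setting are bandits with latent linear dynamics and bilinear rewards. For these, Choi et al. [4] obtain regret $\tilde O(T^{2/3})$ against the best action sequence, and Hwang et al. [8] obtain $\tilde O(\sqrt T)$. Both allow general stable systems and continuous actions. The bound of [8] multiplies $\sqrt T$ by a factor of order at least $H^{5/4}$, so it is vacuous once $H\ge T^{2/5}$.

Unbounded memory without structure forces linear regret [2]. Positive results exist when rewards depend only on pull counts, as in rotting bandits [17]. Amichay and Mansour [1] find the rate $T^{4/5}$ when rewards rise linearly in that count. Their problem also requires extrapolation, but the order of the pulls is irrelevant there.

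We use several established ideas:

- Exponentials with real ratios nearly span a space of polylogarithmic dimension, as in spectral filtering [7].
- Our elimination argument follows [10], and optimism with few switches follows [9].
- Our extrapolation lemmas are in the tradition of Turán [18]. Brown and Grabovsky [3] study extrapolation of completely monotone functions.
- Some of our lower bounds match moments, as in mixture estimation [19].
- The quadratic form in §4 also appears in models of transient price impact [6].

**Key Differences.** To our knowledge, these are the first sublinear regret bounds against the best pull sequence that hold uniformly over the retention factors, and the first matching lower bounds in that regime. Even for moderate $H$, memory enters our bound additively. We need the retention factors to lie in $[0,1)$, as in [14]. Proposition 10 shows that the results fail for general stable systems.

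## 3 Problem Setup

There are $K\ge2$ arms with base rewards $b_k\in[0,1]$. At time $t$ the learner pulls $\pi_t$, and we write $u_{k,t}=\mathbb 1\{\pi_t=k\}$. Arm $l$ acts on arm $k$ through $d$ hidden satiation levels. These are zero up to the first pull of $l$, and afterwards
$$s_{kli,t}=\gamma_{kli}(s_{kli,t-1}+u_{l,t-1})+z_{kli,t-1},\qquad \gamma_{kli}\in[0,1),\quad i\in[d].$$
Pulling $k$ yields $y_t=b_k-\sum_{l,i}\lambda_{kli}s_{kli,t}+e_t$. The noises $z$ and $e$ are independent centered Gaussians with standard deviations $\sigma_z,\sigma_e\le1$. A positive $\lambda_{kli}$ models satiation and a negative one models loyalty. We fix the scale of rewards by assuming
$$\sum_i\frac{|\lambda_{kli}|}{1-\gamma_{kli}}\le1\qquad\text{for all }k,l.\tag{1}$$

Define the *kernels* $h_{kl}(j)=\sum_i\lambda_{kli}\gamma_{kli}^j$. The noise-free rewards of a pull sequence are
$$\mu_t=b_{\pi_t}-\sum_{s<t}h_{\pi_t\pi_s}(t-s),\qquad G_T(\pi)=\sum_{t=1}^T\mu_t .$$
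By (1), $|\mu_t|\le K+1$, and changing one pull changes $G_T$ by at most $5K$.

Let $\mathcal M(d,H)$ be the class of models with at most $d$ levels per pair and all $1/(1-\gamma_{kli})\le H$. The value $\infty$ means that no bound is imposed. Let $\mathcal S(\bar\lambda)\subset\mathcal M(1,\infty)$ be the class of *independent satiating arms* of [14]. In it $h_{kl}=0$ for $k\ne l$, and $h_{kk}(j)=h_k(j)=\lambda_k\gamma_k^j$ with $0\le\lambda_k\le\min\{\bar\lambda,1-\gamma_k\}$.

**Additional Notation.** We assume that $T$ is large and $K\le T$. We put $L=\lceil\log_2T\rceil$ and $\bar H=\min\{H,T\}$. The notation $\tilde O$ hides factors polynomial in $K$ and $L$, which may depend on $d$ when $d$ is finite. They never depend on $H$. The letters $c,C$ denote positive constants, and $k^n$ denotes $n$ consecutive pulls of arm $k$.

## 4 Planning with Given Dynamics

This section concerns the class $\mathcal S(\bar\lambda)$.

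### 4.1 Fractional Plans

A *plan* $u$ assigns a probability vector $(u_{k,t})_{k}$ to each time $t$. Let $Q_k=(\lambda_k\gamma_k^{|t-s|})_{s,t\le T}$, which is positive semidefinite. For a model $\theta$, define the concave objective
$$F_\theta(u)=\sum_k\Big(b_k\sum_tu_{k,t}-\tfrac12u_k^\top Q_ku_k\Big).$$
On pull sequences it differs from $G_T$ only through the diagonals of the $Q_k$, so
$$F_\theta(\pi)\le G_T(\pi)\le F_\theta(\pi)+\bar\lambda T/2.\tag{2}$$
Let $W_\theta(u_{1:\tau})$ be the maximum of $F_\theta$ over plans that begin with $u_{1:\tau}$.

### 4.2 What Does a Wrong Model Cost?

For two models in $\mathcal S(\bar\lambda)$, put
$$\eta(\theta,\hat\theta)=\max_k|b_k-\hat b_k|+T\sum_k\max_{0\le j\le T}|h_k(j)-\hat h_k(j)|.$$
Their objectives differ by at most $\eta T$, so the usual argument charges $O(\eta T)$ for planning with $\hat\theta$. It does so however soon the learner corrects its model. Under satiation the cost is much smaller.

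**Theorem 1 (Stability).** *Let $\hat u$ maximize $F_{\hat\theta}$ among plans with a given beginning $\hat u_{1:\tau}$. For every $w\le T-\tau$,*
$$W_\theta(\hat u_{1:\tau})-W_\theta(\hat u_{1:\tau+w})\le22\,\eta(\theta,\hat\theta)\,w.$$

The optimal plans of the two models can be far apart. The proof shows that their marginal values are nevertheless uniformly close.

## 5 Learning with Unknown Dynamics: Preliminaries

### 5.1 Evaluation Criteria: Full-Horizon Regret

We measure a learner by
$$\mathrm{Reg}(T)=\max_{\pi\in[K]^T}G_T(\pi)-\mathbb E\sum_{t=1}^Ty_t .$$
This is the lookahead regret of [14] with $w=T$. Let $\mathcal R_T(\mathcal M)$ be its minimax value over a class $\mathcal M$ and all $\sigma_z,\sigma_e\le1$. The learner knows $T$ and the class.

*Remark.* When $\sigma_z=0$, the benchmark is the optimum over all policies. In $\mathcal S(\bar\lambda)$, the noise in each arm's satiation influence has variance at most $\bar\lambda$. Hence no state-dependent policy beats the benchmark by more than $T\sqrt{K\bar\lambda}$.

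### 5.2 Consistent Models

Our learners divide time into *segments*. The pulls of a segment are fixed at its start, although it may be abandoned early. Let $\beta=C_0K^2\sqrt L$ for a large constant $C_0$. A model $\theta'$ is *consistent* if its predictions along the pulls made so far satisfy
$$\Big|\sum_{t\in A}(y_t-\mu_t^{\theta'})\Big|\le\beta\sqrt{|A|}$$
for every arithmetic progression $A$ of past times within one segment. Two consistent models therefore differ by at most $2\beta\sqrt{|A|}$ on such a set.

**Lemma 2.** *With probability at least $1-T^{-2}$, the true model is consistent at all times, even with $\beta/2$ in place of $\beta$. If a learner uses at most $S$ segments on this event, then $|\mathbb E\sum_t(y_t-\mu_t)|\le S\beta\sqrt T+O(K^2)$.*

We call this the *good event*. Learners search a finite subset of the class that approximates every $\mu_t$ within $1/T$. On the good event, the member approximating the true model is consistent. We treat that member as the true model, at a cost of $2$ in regret. If no model is consistent, the learner plays arbitrarily.

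The next lemma limits how often consistent models can disagree. Put $J=\lceil C_1K^2L^3\rceil$ for a large constant $C_1$.

**Lemma 3.** *Fix a pull sequence and $r\ge1$. Take sets $I_1,\dots,I_J\subseteq[T]$ and models $\theta_j,\theta_j'\in\mathcal M(\infty,\infty)$, and let $E_{ij}=\sum_{t\in I_i}(\mu_t^{\theta_j}-\mu_t^{\theta'_j})$. If $|E_{ij}|\le r$ for all $i<j$, then $|E_{jj}|<5r\sqrt J$ for some $j$.*

## 6 Explore-Extrapolate-Plan

### 6.1 The Exploration Phase: Resolving Disagreements

Let $B_n=10\beta\sqrt{Jn}$.

> **Resolve$(n)$.** Look for two consistent models and a continuation of the current history, of length at most $n$, on which their predicted total rewards differ by at least $B_n$. If these exist, play the continuation as a segment and repeat. Otherwise stop.

By Lemma 3 with $r=2\beta\sqrt n$, the procedure plays fewer than $J$ segments. Afterwards, consistent models nearly agree on *every* short continuation of the same history. This substitutes for the ability to reset the user.

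### 6.2 Extrapolating the Kernels

The following two lemmas turn agreement at short lags into agreement at long lags.

**Lemma 4.** *Let $f(j)=\sum_{i=1}^Mc_i\gamma_i^j$ with $\gamma_i\in[0,1)$, and let $a,j_0\ge1$ be integers. Suppose that*
$$\Big|\sum_{p,q=0}^{a-1}f(j_0+ra+p+q)\Big|\le\delta\qquad(0\le r<M).$$
*Then $|f(j_0+j)|\le C_M\,\delta a^{-2}(j/a)^{M-1}$ for all $j\ge(M+1)a$.*

**Lemma 5.** *Let $f(t)=\sum_ic_i\gamma_i^t$ with $\gamma_i\in[0,1]$ and $\sum_i|c_i|\le\Lambda$. Suppose that $|f|\le\delta$ on $\{t_1,\dots,t_1+w\}$, where $t_1\ge1$. For all integers $1\le r\le w/2$ and $t\ge t_1$,*
$$|f(t)|\le3^r\delta+2\Lambda e^{-rw/(8t)}.$$

### 6.3 Planning and Regret Bounds

To *commit* means to choose a consistent model, compute its best sequence of $T$ pulls, and follow that sequence at all remaining times. We use three learners.

**(a) Moderate memory.** Choose the consistent model with the largest optimal long-run average reward. Start playing its best sequence of length $T$ from the beginning. Abandon the segment when its observed and predicted totals differ by more than $B_T+\beta\sqrt T$, and choose again.

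**(b) Long memory, $d$ time scales.** Put $n=\lceil(T\bar H^{2d})^{2/(4d+3)}\rceil$. Run Resolve$(3n)$ and commit.

**(c) No bound on $H$ or $d$.** Put $m=\lceil C_2T\log L/L\rceil$, $n=\lceil T/L^5\rceil$ and $a=\lceil T/L^6\rceil$, where $C_2$ is a large constant. For each ordered pair $k\ne l$, play the segment $k^ml^ak^m$. Then run Resolve$(3n)$ and commit.

**Theorem 6.** *These learners give the following bounds.*

*(a) $\mathcal R_T(\mathcal M(\infty,H))=\tilde O(\sqrt T+H)$.*

*(b) For finite $d$ and $H\ge T^{2/3}$, $\mathcal R_T(\mathcal M(d,H))=\tilde O\big((T\bar H^{2d})^{2/(4d+3)}\big)$.*

*(c) For fixed $K$, $\mathcal R_T(\mathcal M(\infty,\infty))=O(T\log\log T/\log T)$.*

### 6.4 Replanning under Gradual Satiation

In $\mathcal S(\bar\lambda)$, Theorem 1 lets the learner act on a crude model and refine it later. Consistency is now checked arm by arm, on the progressions where that arm is pulled throughout. Put $N=\lceil T^{4/5}\rceil$, $m=\lceil T^{2/5}\rceil$, $t_0=4KLN$ and $t_i=t_{i-1}+\lceil t_{i-1}/L\rceil$.

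> **Probe-Estimate-Replan** (stopped at time $T$).
>
> 1. Play $1^N2^N\cdots K^N$, then $m$ repetitions of $1^m2^m\cdots K^m$, then arm 1 until time $t_0$. This is one segment.
> 2. If an arm has a consistent triple $(b,\lambda,\gamma)$ with $\gamma<1-1/N$, *freeze* its estimate at such a triple.
> 3. Play each epoch $(t_{i-1},t_i]$ as one segment. Choose a consistent triple for every unfrozen arm, and maximize $F_{\hat\theta}$ given the past pulls. Sample the pulls independently from this plan, except for the last $KN$ steps, which form the *probe* $1^N2^N\cdots K^N$.

**Theorem 7.** *On $\mathcal S(\bar\lambda)$, Probe-Estimate-Replan runs in time polynomial in $K$ and $T$ and satisfies*
$$\mathrm{Reg}(T)\le\tilde O(T^{4/5})+\bar\lambda T.$$

*Remark.* At time $t$ the model error of the unfrozen arms is $\eta=\tilde O(T^{4/5}/t)$. It is of constant order when planning begins, so the usual charge of $\eta T$ would give nothing.

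## 7 Lower Bounds

**Theorem 8.** *For every $K\ge2$ and finite $d$,*
$$\mathcal R_T(\mathcal M(d,H))\ge c_d\Big(\sqrt T+\min\{\bar H,(T\bar H^{2d})^{2/(4d+3)}\}\Big).$$
*Moreover, $\mathcal R_T(\mathcal M(\infty,\infty))\ge cT\log\log T/\log T$. Both bounds hold with all $\lambda_{kli}\ge0$. For $d=1$, the first also holds for two noninteracting arms with loyalty.*

**Theorem 9.** *If $\bar\lambda\ge1/T$, then $\mathcal R_T(\mathcal S(\bar\lambda))\ge cT^{4/5}$. If instead we fix $\sigma_e=0$ and $\sigma_z=1$, so that all noise is in the dynamics as in the main model of [14], the minimax regret is at least $cT^{2/3}$.*

**Proposition 10.** *If kernels $\lambda\gamma^j\cos(\omega j)$ with $|\lambda|\le1-\gamma$ are allowed, the minimax regret with two arms is $\Omega(T)$.*

Combining the upper and lower bounds gives the main result.

**Corollary 11.** *Fix $K\ge2$ and $d\ge1$. Uniformly over $1\le H\le\infty$,*
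$$\mathcal R_T(\mathcal M(d,H))=\tilde\Theta\Big(\sqrt T+\min\{\bar H,(T\bar H^{2d})^{2/(4d+3)}\}\Big).$$
*Also $\mathcal R_T(\mathcal M(\infty,\infty))=\Theta(T\log\log T/\log T)$, and $\mathcal R_T(\mathcal S(\bar\lambda))=\tilde\Theta(T^{4/5})$ whenever $1/T\le\bar\lambda\le T^{-1/5}$.*

## 8 Conclusions

Preferences governed by linear, non-oscillating dynamics can be learned in a single run, even when they never have time to relax. Several gaps remain. For independent satiating arms with $\bar\lambda$ above $T^{-1/5}$, we only place the exponent between $4/5$ and $6/7$. Our $T^{2/3}$ lower bound without reward noise is not matched. The learners of Theorem 6 are not computationally efficient, and we have not optimized the dependence on $K$.

## Appendix A: Proof of Theorem 1

Let $u$ maximize $F_\theta$ among plans that agree with $\hat u$ up to time $\tau+w$. Let $I=\{\tau+w+1,\dots,T\}$. The gradients of the two objectives at the two plans are
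$$m_k=b_k-Q_ku_k,\qquad \hat m_k=\hat b_k-\hat Q_k\hat u_k.$$
By optimality, $u$ uses only arms maximizing $m_k(t)$ at each $t\in I$. Likewise $\hat u$ uses only arms maximizing $\hat m_k(t)$ at each $t>\tau$. Put $\delta_k=u_k-\hat u_k$, which vanishes outside $I$, and write
$$D_k:=\hat m_k-m_k=p_k+\epsilon_k,\qquad p_k=Q_k\delta_k,\qquad \epsilon_k=\hat b_k-b_k+(Q_k-\hat Q_k)\hat u_k .$$

**Step 1: the model error varies little.** Let $\rho_k=\max_{0\le j\le T}|h_k(j)-\hat h_k(j)|$. Clearly $|\epsilon_k(t)|\le\eta$. The increments of $h_k-\hat h_k$ are a difference of two exponentials, so they change sign at most once. Their absolute values therefore sum to at most $4\rho_k$ over $[0,T]$. Each increment appears at most twice in $\epsilon_k(t+1)-\epsilon_k(t)$, so
$$\sum_k\sum_t|\epsilon_k(t+1)-\epsilon_k(t)|\le8T\sum_k\rho_k\le8\eta.\tag{3}$$

**Step 2: an inequality at every level.** Let $t\in I$ and $\delta_{k,t}>0>\delta_{l,t}$. Then $u_{k,t}>0$ and $\hat u_{l,t}>0$. Hence $m_k(t)\ge m_l(t)$ and $\hat m_l(t)\ge\hat m_k(t)$, which gives $D_l(t)\ge D_k(t)$. So if a set $\{k:D_k(t)>x\}$ contains an arm with $\delta_{k,t}>0$, it contains every arm with $\delta_{l,t}<0$. Since $\sum_k\delta_{k,t}=0$,
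$$\sum_k\sum_{t\in I}\delta_{k,t}\mathbb 1\{D_k(t)>x\}\le0\qquad\text{for every }x.\tag{4}$$

**Step 3: the maximum principle.** Call $x$ *exceptional* if it lies weakly between $D_k(t)$ and $D_k(t+1)$ for some $k,t$ with
$$|D_k(t+1)-D_k(t)|\le|\epsilon_k(t+1)-\epsilon_k(t)|.$$
By (3), the exceptional levels have measure at most $8\eta$. Suppose that $\max_{k,\,t\in I}D_k(t)>9\eta$. Choose a non-exceptional $x>\eta$ below this maximum.

Let $[a,a']\subseteq I$ be a maximal interval on which $D_k>x$. There $p_k>0$, so $\lambda_k>0$. Extend $p_k(t)=\lambda_k\sum_s\gamma_k^{|t-s|}\delta_{k,s}$ to all integers $t$. Dropping the index $k$, direct substitution gives
$$\lambda(1-\gamma^2)\delta_t=(1-\gamma)^2p(t)+\gamma\big(2p(t)-p(t-1)-p(t+1)\big).$$
Summing over the interval,
$$\lambda(1-\gamma^2)\sum_{t=a}^{a'}\delta_t=(1-\gamma)^2\sum_{t=a}^{a'}p(t)+\gamma\big(p(a)-p(a-1)\big)+\gamma\big(p(a')-p(a'+1)\big).$$

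If $a$ is the first point of $I$, then $p(a-1)=\gamma p(a)\le p(a)$. Otherwise $D(a-1)\le x<D(a)$, and $p(a)>p(a-1)$ because $x$ is not exceptional. The same reasoning applies at $a'$. Thus $\delta_k$ has a positive sum on each such interval, contradicting (4).

Reversing all signs gives the lower bound, so $|D_k|\le9\eta$ on $I$.

**Step 4: conclusion.** On $I$ we have $|p_k|\le10\eta$. Before $I$ we have $p_k(t)=\gamma_kp_k(t+1)$, and if $I$ is empty then $p_k=0$. Hence $|D_k|\le11\eta$ at all times. Let $u^*$ attain $W_\theta(\hat u_{1:\tau})$. By concavity,
$$F_\theta(u^*)-F_\theta(u)\le\sum_{t>\tau}\sum_km_k(t)(u^*_{k,t}-u_{k,t}).$$
The terms with $t\in I$ are nonpositive. At each of the other $w$ times, $u$ equals $\hat u$. Replacing $m$ by $\hat m$ makes that term nonpositive and changes it by at most $22\eta$. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 2

Index the satiation levels by $v$. Let $H_v=1/(1-\gamma_v)$, and let $Z_{v,t}$ be the noise part of $s_{v,t}$. It is a sum of Gaussian martingale differences whose squared weights total at most $H_v$. So $Z_{v,t}/\sqrt{H_v}$ is 1-sub-Gaussian. By (1), $\sum_v|\lambda_v|H_v\le K^2$.

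Fix a progression $A$ with first element $\tau$. Consider the schedule in force at time $\tau$, extended arbitrarily past its end. Let $X$ be the total noise that this schedule would collect on $A$. If $A$ lies in one segment, then $X=\sum_{t\in A}(y_t-\mu_t)$.

The part of $X$ due to the $Z_{v,\tau}$ is at most
$$\sum_v|\lambda_v|\min\{|A|,H_v\}\,|Z_{v,\tau}|\le\sqrt{|A|}\sum_v|\lambda_v|H_v\frac{|Z_{v,\tau}|}{\sqrt{H_v}}$$
in absolute value. This has sub-Gaussian norm $O(K^2\sqrt{|A|})$. Given the past, the rest of $X$ is a centered Gaussian. By Young's convolution inequality, its standard deviation is at most $(1+K^2)\sqrt{|A|}$. A union bound over at most $T^3$ progressions proves the first claim.

On the good event, each segment collects noise of size at most $\beta\sqrt T$. The total noise has $L^2$ norm at most $(1+K^2)T$. By Cauchy–Schwarz, the complementary event contributes $O(K^2)$. ∎

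### B.2 Proof of Lemma 3

For $i\ge0$, the range $1-\gamma\in[2^{-i-1},2^{-i}]$ has midpoint $\gamma_i=1-\frac342^{-i}$ and half-width $(1-\gamma_i)/3$. On the complex disc of radius $1-\gamma_i$ about $\gamma_i$, we have $|(1-z)z^j|\le2$ for every $j$. By Cauchy's estimates, the Taylor series of $(1-\gamma)\gamma^j$ in the variable $(\gamma-\gamma_i)/(1-\gamma_i)$ has coefficients of size at most 2. Truncating it after $O(L)$ terms leaves an error of at most $T^{-3}$. When $1-\gamma\le T^{-3}$, we approximate by zero.

Only $O(L)$ ranges are needed. By (1), every kernel is thus within $T^{-3}$, at each lag, of a linear combination of $O(L^2)$ fixed bounded sequences with bounded coefficients.

Consequently $|E_{ij}-\langle x_i,v_j\rangle|\le1$ for vectors $x_i,v_j$ of dimension $D=O(K^2L^2)$ and norm at most $U=T^{O(1)}$. Put $V_j=U^{-2}\mathrm{Id}+\sum_{i<j}x_ix_i^\top$. The hypothesis gives $v_j^\top V_jv_j\le5r^2J$.

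Suppose that every $|E_{jj}|\ge5r\sqrt J$. Then $|\langle x_j,v_j\rangle|\ge4r\sqrt J$, and Cauchy–Schwarz gives $x_j^\top V_j^{-1}x_j\ge1$. So each step at least doubles the determinant, and $2^J\le(1+JU^4)^D$. This is false when $C_1$ is large. ∎

## Appendix C: Proofs for Sections 6.2 and 6.3

### C.1 Proof of Lemma 4

We may assume that the $\gamma_i$ are distinct and nonzero. Put $x_i=\gamma_i^a$ and $c_i'=c_i\gamma_i^{j_0}\big(\frac{1-x_i}{1-\gamma_i}\big)^2$. The hypothesis reads $|\sum_ic_i'x_i^r|\le\delta$ for $r<M$. Also $f(j_0+j)=\sum_ic_i'\varphi(x_i)$, where
$$\varphi(x)=x^{j/a}g(x)^2,\qquad g(x)=\frac{1-x^{1/a}}{1-x}=\frac1a\int_0^1(1-v+vx)^{1/a-1}\,dv.$$
The integral shows that $|g^{(r)}(x)|\le r!\,x^{-1-r}/a$ on $(0,1]$. Since $j/a\ge M+1$, Leibniz's rule gives $|\varphi^{(r)}|\le C_Ma^{-2}(j/a)^r$ there for $r<M$.

Let $P$ be the polynomial of degree less than $M$ that agrees with $\varphi$ at the $x_i$. By Newton's formula, the absolute values of its coefficients sum to at most $\sum_{r<M}2^r\sup|\varphi^{(r)}|/r!$. Apply the hypothesis to each monomial in $f(j_0+j)=\sum_ic_i'P(x_i)$. ∎

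### C.2 Proof of Lemma 5

Put $a=\lfloor w/(r+1)\rfloor\ge w/(4r)$, and write $t=t_2+Ma$ with $t_1\le t_2<t_1+a$. We use the standard Chebyshev approximation of a monomial [16].

The Chebyshev recurrence gives $x^M=\mathbb E\,\mathsf T_{|Y|}(x)$, where $Y$ is a sum of $M$ independent signs. Discard the terms with $|Y|>r$. By Hoeffding's inequality, the error on $[-1,1]$ is at most $2e^{-r^2/(2M)}\le2e^{-rw/(8t)}$. The remaining polynomial has degree at most $r$, and the absolute values of its coefficients sum to at most $3^r$.

Substitute it for $x^M$ in $f(t)=\sum_ic_i\gamma_i^{t_2}(\gamma_i^a)^M$. Each monomial yields a value of $f$ in $\{t_1,\dots,t_1+w\}$. ∎

### C.3 Proof of Theorem 6(a)

In any model of the class, the total interaction across a cut in time is at most $\sum_jj\max_{k,l}|h_{kl}(j)|\le\kappa:=K^2H$. Let $V_n=\max G_n$. Then $|V_{n+n'}-V_n-V_{n'}|\le\kappa$. By Fekete's lemma, $g=\lim V_n/n$ exists and $|V_n-ng|\le\kappa$. After any history, the first $n$ pulls of the model's best length-$T$ sequence therefore have predicted reward at least
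$$V_T-V_{T-n}-2\kappa\ge ng-4\kappa.$$

Work on the good event. On an abandoned segment, the chosen and true models differ by at least $B_T$. On each earlier segment they differ by at most $2\beta\sqrt T$. By Lemma 3, there are at most $J$ segments.

Each chosen model has $g$ at least the true value $g^*$. So a segment of length $n$ satisfies
$$\sum\mu_t\ge ng^*-4\kappa-B_T-2\beta\sqrt T-2(K+1).$$
Sum over the segments, use $V_T\le Tg^*+\kappa$ for the true model, and apply Lemma 2. ∎

### C.4 From Short Continuations to the Full Horizon

Suppose that Resolve$(3n)$ ends at time $t_0$. We may assume $t_0+3n\le T$. In (c) this holds for large $T$. In (b) it holds unless $3(J+1)n>T$, in which case the claimed bound is trivial.

Work on the good event. Let $\Delta b_k$ and $\Delta_{kl}$ be the differences between the base rewards and kernels of the chosen and true models. Put
$$\Gamma_{kl}=\Delta_{kl}-\Delta_{kk},\qquad c_k(t)=\Delta b_k-\sum_{j=1}^{t-1}\Delta_{kk}(j).$$
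Along any pull sequence, the prediction error is
$$\varepsilon_t=c_{\pi_t}(t)-\sum_{s<t}\Gamma_{\pi_t\pi_s}(t-s).\tag{5}$$
By the stopping rule, every continuation of the actual history satisfies
$$\Big|\sum_{t\in I}\varepsilon_t\Big|\le2B_{3n}=\tilde O(\sqrt n)\qquad\text{for all intervals }I\subseteq(t_0,t_0+3n].\tag{6}$$

**Lemma 12.** *Suppose that $\sum_{n\le j<T}|\Gamma_{kl}(j)|\le\zeta$ and $|c_k(t)-c_k(t')|\le\zeta$ for all $k,l$ and all $t,t'\in(t_0+2n,T]$. Then the sequence $\pi$ played by committing satisfies*
$$\max G_T-G_T(\pi)\le CK(t_0+n+T\zeta)+\tilde O(T/\sqrt n).$$

*Proof.* Take any pull sequence, and split its times after $t_0+2n$ into intervals of length at most $n$. Copy one interval, together with the $2n$ pulls before it, to the end of the actual history. Corresponding pulls in the interval and its copy have the same preceding $2n$ arms. By (5), their errors differ by at most $(2K+1)\zeta$. Applying (6) to each copy gives
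$$\Big|\sum_{t\le T}\varepsilon_t\Big|\le CK(t_0+n+T\zeta)+\tilde O(T/\sqrt n).$$
This holds for every sequence. Optimizing the chosen model loses at most twice this amount, and replacing the first $t_0$ pulls loses at most $5Kt_0$. ∎

### C.5 Proof of Theorem 6(b)

Here $t_0\le3Jn=\tilde O(n)$ and $n\le\bar H+1$. Put $a=\lfloor n/(4d+2)\rfloor$.

First compare the continuations $k^{3n}$ and $l^ak^{3n-a}$. On the times $(t_0+(r+1)a,\ t_0+(r+2)a]$, their total errors differ by
$$\sum_{p,q=0}^{a-1}\Gamma_{kl}(1+ra+p+q).$$
By (6), this is $\tilde O(\sqrt n)$ for $r<4d$. Since $\Gamma_{kl}$ has at most $4d$ terms, Lemma 4 gives
$$|\Gamma_{kl}(j)|=\tilde O(n^{-3/2})\qquad(n\le j\le t_0+3n).\tag{7}$$

To obtain the sharp exponent, we now pass to the functions $\Delta_{kl}$, which have only $2d$ terms. Along $k^{3n}$, (5) and (7) give $\varepsilon_t=c_k(t)+\tilde O(n^{-1/2})$ on $(t_0+n,t_0+3n]$. By (6), every sum of $a$ consecutive values of $c_k$ in that range is $\tilde O(\sqrt n)$. Moreover,
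$$\sum_{p=0}^{a-1}\big(c_k(t+p)-c_k(t+a+p)\big)=\sum_{p,q=0}^{a-1}\Delta_{kk}(t+p+q).\tag{8}$$
So $\Delta_{kk}$ satisfies the hypothesis of Lemma 4 with $M=2d$, $j_0=t_0+n+1$ and $\delta=\tilde O(\sqrt n)$. By (7), so does $\Delta_{kl}$. Hence
$$|\Delta_{kl}(j)|=\tilde O\big(n^{-3/2}(j/n)^{2d-1}\big)\qquad(j\ge t_0+2n).$$
By (1), the lags beyond $HL$ contribute at most $2/T$ to $\sum_j|\Delta_{kl}(j)|$. Together with (7), this shows that Lemma 12 applies with $\zeta=\tilde O(n^{-1/2}(\bar H/n)^{2d})$. Our choice of $n$ gives $T\zeta+T/\sqrt n=\tilde O(n)$. Lemma 2 completes the proof. ∎

### C.6 Proof of Theorem 6(c)

In this proof $O(\cdot)$ may depend on $K$. We have $t_0=O(m)$, so by Lemmas 2 and 12 it suffices to obtain $\zeta=O(1/L)$.

We use the following observation twice. Let $f$ be an exponential sum as in Lemma 5 with $\Lambda=O(1)$. Then $|f(t+1)-f(t)|\le\Lambda/t$. Suppose that $|\sum_If|\le2\beta\sqrt{|I|}+\delta|I|$ for all intervals $I\subseteq[n,m]$. Averaging over intervals of length $\lceil\sqrt T\rceil$ shows that $|f|\le\delta+T^{-1/5}$ on $[n,m]$.

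Let the segment $k^ml^ak^m$ start after time $\tau$. For $t\ge1$ define
$$p(t)=c_k(\tau+t)-\sum_{s\le\tau}\Gamma_{k\pi_s}(\tau+t-s),\qquad q(t)=\sum_{j=t}^{t+a-1}\Gamma_{kl}(j).$$
By (1), both are exponential sums with $\Lambda=O(1)$. The error at step $t$ of the first run of arm $k$ is $p(t)$. At step $t$ of the second run it is $p(m+a+t)-q(t)$.

Consistency on the first run gives $|p|\le T^{-1/5}$ on $[n,m]$. Lemma 5 with $r=\lfloor L/20\rfloor$ then gives
$$|p(t)|\le T^{-1/10}+O(e^{-cLm/t})\qquad(t\ge n).$$
So $|p|\le T^{-c_1}$ on $[n,3m]$ for an absolute constant $c_1\in(0,1/10)$. If $C_2$ is large, then also $|p|\le L^{-7}$ on $[n,T]$.

Consistency on the second run now gives $|q|\le2T^{-c_1}$ on $[n,m]$. Lemma 5 with $r=\lfloor c_1L/4\rfloor$ gives $|q|\le L^{-7}$ on $[n,T]$, again for large $C_2$.

By (1), $|\Gamma_{kl}(j+1)-\Gamma_{kl}(j)|\le4\max_\gamma(1-\gamma)^2\gamma^j\le4/j^2$. Therefore $|\Gamma_{kl}(t)|\le|q(t)|/a+4a/t^2$, and
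$$\sum_{t=n}^T|\Gamma_{kl}(t)|\le\frac{T}{aL^7}+\frac{8a}n=O(1/L).$$
This holds for every pair. The definition of $p$ then gives $|c_k(t)|=O(1/L)$ for $t_0+n\le t\le T$. ∎

## Appendix D: Proof of Theorem 7

We search over triples on a grid of spacing $T^{-4}$. Rounding the parameters down stays within $\mathcal S(\bar\lambda)$ and changes every $\mu_t$ by at most $1/T$. The grid, the number of consistency tests and the number of epochs are polynomial in size. Each plan is a rational convex quadratic program, which is solvable in polynomial time [12]. There are $O(L^2)$ epochs.

### D.1 Estimation

Fix an arm and two triples that are consistent for it. Let $\Delta b$ and $\Delta(j)$ be their differences. Put $c(t)=\Delta b-\sum_{j=1}^{t-1}\Delta(j)$ and $\alpha=\beta N^{-3/2}$, so that $\alpha T=\tilde O(T^{-1/5})$.

For $t\le N$, the two predictions at the arm's $t$-th pull differ by $c(t)$. By (8), Lemma 4 applies with $M=2$, $j_0=1$ and $\delta=4\beta\sqrt a$, for any $a\le N/3$. Taking $a=\lfloor\min\{j-1,N\}/3\rfloor$ gives
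$$|\Delta(j)|\le C\beta j^{-3/2}\quad(4\le j\le N),\qquad|\Delta(j)|\le C\alpha j/N\quad(j\ge N).\tag{9}$$

**Lemma 13.** *If an arm is frozen and its true triple is consistent at time $t_0$, then its error satisfies $|\Delta b|+\sum_{j=1}^T|\Delta(j)|=\tilde O(T^{-1/5})$.*

*Proof.* At lag $2LN$, the frozen kernel is at most $T^{-2}$. By (9), the true kernel is then at most $CL\alpha$ at that lag. Both kernels are nonnegative and nonincreasing, so $|\Delta(j)|\le CL\alpha$ for all $j\ge N$. Hence
$$\sum_{j=m}^T|\Delta(j)|\le C\beta m^{-1/2}+CL\alpha T=\tilde O(T^{-1/5}).$$

For $t\le m$, the $t$-th pulls of the arm's $m$ short runs form an arithmetic progression. At each of them, the error is $c(t)$ plus terms from lags of at least $m$. Consistency gives $|c(t)|=\tilde O(T^{-1/5})$ for all $t\le m$. Now $\Delta b=c(1)$, and $\Delta$ changes sign at most once, so $\sum_{j=1}^{m-1}|\Delta(j)|\le4\max_{t\le m}|c(t)|$. ∎

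**Lemma 14.** *If an arm is not frozen, any two triples consistent at time $t_i$ satisfy $|\Delta b|\le C\alpha N$ and $\max_{0\le j\le T}|\Delta(j)|=\tilde O(\alpha T/t_i)$.*

*Proof.* Label the triples so that $\gamma\ge\gamma'\ge1-1/N$. Put $x=\gamma^N$ and $x'=\gamma'^N$, both at least $1/4$. The identity
$$xx'\Delta(j)=(x+x')\Delta(j+N)-\Delta(j+2N)$$
and (9) give $|\Delta(j)|\le C\alpha$ for $0\le j\le N$. In particular $|\lambda-\lambda'|\le C\alpha$. Consistency on the first $N$ pulls then gives $|\Delta b|\le C\alpha N$.

Thus $\Delta(j)=g(j)+O(\alpha)$, where $g(j)=\lambda(\gamma^j-\gamma'^j)\ge0$. The ratio $g(j)/j$ is nonincreasing, since both $\gamma^j$ and $(1-(\gamma'/\gamma)^j)/j$ are.

We claim that $g(t_r)=\tilde O(\alpha)$ for every $r\le i$. Note that $t_s\le(1+2/L)t_{s-1}$ for all $s$. If $r\le L$, then $t_r\le e^2t_0=\tilde O(N)$, and (9) proves the claim.

Let $r>L$, and let $P_s$ count the arm's pulls up to time $t_s$. Since $N\le P_s\le2^L$, some $s\in(r-L,r]$ has $P_s\le2P_{s-1}$. A probe occupies at most a quarter of its epoch. So during the probe of epoch $s$, each of the first $P_{s-1}$ pulls has age between $t_r/(2e^2L)$ and $t_r$. At each such age, $g$ is at least $g(t_r)/(2e^2L)$. Averaging over the arm's $N$ pulls in this probe, and using $g\ge0$, consistency gives
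$$P_{s-1}\frac{g(t_r)}{2e^2L}\le C\alpha(N+P_s)\le3C\alpha P_{s-1}.$$
This proves the claim.

Lags up to $t_0$ are covered by (9) and the first paragraph. For $t_r\le j\le t_{r+1}$ with $r<i$, we have $g(j)\le3g(t_r)$. For $t_i\le j\le T$, we have $g(j)\le(T/t_i)g(t_i)$. ∎

### D.2 Regret

Let $\theta$ be the model that uses the frozen triples for frozen arms and the true triples for the others. It is determined at time $t_0$. On the good event, Lemma 13 shows that its $G_T$ is within $\tilde O(T^{4/5})$ of the true one on every sequence. By (2), the regret of the played sequence $\pi$ in model $\theta$ is at most
$$W_\theta(\varnothing)-W_\theta(\pi_{1:T})+\bar\lambda T/2.$$
We bound the successive decreases of $W_\theta$.

All partial derivatives of $F_\theta$ lie in $[-2,1]$, so a single pull decreases $W_\theta$ by at most 3. The initial segment and the probes therefore cost $O(KNL^2)$.

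Consider the $w$ sampled pulls of the epoch that starts after $t_i$. Condition on the past, and suppose that the true model is consistent so far. By Lemma 14,
$$\eta(\theta,\hat\theta)=\tilde O(\alpha T^2/t_i)=\tilde O(T^{4/5}/t_i).$$
Since $w\le t_i$, Theorem 1 shows that the fractional plan decreases $W_\theta$ by $\tilde O(T^{4/5})$.

Fix an optimal continuation of that fractional plan. Independent sampling of the $w$ pulls lowers the expected value of $F_\theta$ by exactly
$$\tfrac12\sum_{t,k}\lambda_k\hat u_{k,t}(1-\hat u_{k,t})\le\bar\lambda w/2.$$
So the expected decrease of $W_\theta$ over these pulls is at most $\tilde O(T^{4/5})+\bar\lambda w/2$.

Summing over the $O(L^2)$ epochs gives $\tilde O(T^{4/5})+\bar\lambda T$ in total. Failure of the good event contributes $O(1)$, and Lemma 2 accounts for the noise. ∎

## Appendix E: Proofs for Section 7

Unless stated otherwise, we take $\sigma_e=1$ and $\sigma_z=0$. If the predictions of two models differ by at most $\delta$ during the first $n$ steps, then the laws of those steps have relative entropy at most $n\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta\sqrt n/2$.

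### E.1 Proof of Theorem 8

The term $\sqrt T$ is the classical bound for zero kernels [13, Theorem 15.2]. For the other term, we may replace $H$ by $\lfloor\bar H\rfloor$ and assume $H\ge4$. We use two arms. Any further arms are copies of arm 2, with the same interactions.

**Lemma 15.** *Let $1\le n\le H/2$. Let $h^-\le h^+\le h^\times$ be kernels, and put $\Delta=h^+-h^-$. Suppose that*

1. *$h^\times(j)-h^+(j)\ge c_0/H$ for $j\le H$;*
2. *$\sum_{j\le T/2}\Delta(j)\ge c_0n/T$;*
3. *$\sum_{j\le n}\Delta(j)\le1/(2\sqrt n)$.*

*Consider the two models with equal base rewards, $h_{12}=h_{21}=h^\times$ and $\{h_{11},h_{22}\}=\{h^-,h^+\}$. Every learner has regret at least $c\,c_0n$ on one of them.*

*Proof.* Call the arm with kernel $h^+$ *bad*. Always pulling the other arm is optimal. The regret of $\pi$ is the sum of the nonnegative terms $(h_{\pi_t\pi_s}-h^-)(t-s)$ over $s<t$.

By condition 3, the laws of the first $n$ steps are within $1/4$ in total variation. So in one of the models, with probability at least $3/8$, at least $n/2$ of the first $n$ pulls are bad. On that event, slide a window of length $H$ along the sequence.

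If every window contains more than $H/2$ bad pulls, there are at least $T/4$ bad pulls in total. Every pair containing a bad pull costs at least $\Delta$ at its lag. By condition 2, the regret is at least $c_0n/8$.

Otherwise, since the count changes by at most one per step, some window contains $q$ bad pulls with $n/2\le q\le H/2$. By condition 1, its mixed pairs cost at least $q(H-q)c_0/H\ge c_0n/4$. ∎

**Finite $d$.** Take $n=\lfloor\min\{H/2,(TH^{2d})^{2/(4d+3)}\}\rfloor$, $\gamma=1-1/H$ and $\epsilon=4^{-d-1}n/T$. Define
$$\Delta(j)=\frac\epsilon H\gamma^j(1-\gamma^j)^{2d-1},\qquad h^\times(j)=\gamma^j/H.$$
The binomial expansion of $\Delta$ has $d$ positive and $d$ negative terms. Let $h^+$ be the sum of the positive terms and $h^-=h^+-\Delta$. All three kernels have nonnegative coefficients, satisfy (1) and have memory at most $H$.

Condition 1 holds because $h^+\le h^\times/16$ and $\gamma^H\ge1/4$. Condition 2 follows from the lags in $[H/4,H/2]$, with $c_0$ depending only on $d$. Condition 3 holds because
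$$\sum_{j\le n}\Delta(j)\le\epsilon(n/H)^{2d}\le1/(16\sqrt n).$$

**Loyalty.** For $d=1$, keep $n$, $\gamma$ and $\epsilon$. Take $h^\times=0$, $h^-(j)=-\gamma^j/H$ and $h^+(j)=-\gamma^{(1+\epsilon)j}/H$. For $j\le H$ we have $-h^+(j)\ge1/(16H)$ and $c\epsilon j/H^2\le\Delta(j)\le2\epsilon j/H^2$. All three conditions follow.

**Unbounded $d$.** Take $n=\lfloor T\log\log T/(48\log T)\rfloor$, $A=3n\log T$ and $Z=4\sqrt{\log T}$. Define
$$S(j)=\operatorname{erfc}\sqrt{A/(j+n+1)},\qquad\Delta(j)=\frac{S(j)-S(j-1)}Z\ge0.$$
The classical formula $\operatorname{erf}\sqrt{A/x}=\frac2\pi\int_0^\infty e^{-xv^2}\sin(2\sqrt Av)\,dv/v$ gives, with $\gamma_v=e^{-v^2}$,
$$\Delta(j)=\int_0^\infty(1-\gamma_v)\gamma_v^j\;\frac{2e^{-nv^2}\sin(2\sqrt Av)}{\pi Zv}\,dv.$$
Since $|\sin x|\le|x|$, the signed weight has total mass at most $2\sqrt{A/(\pi n)}/Z\le1/2$. Let $h^+$ and $h^-$ come from its positive and negative parts. By Carathéodory's theorem, each agrees on $[T]$ with a finite mixture of the same mass.

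Put $h^\times(j)=h^+(j)+(1-1/T)^j/(2T)$. Then (1) holds, and so does condition 1 with window length $H=T$.

We use the bounds $ce^{-2x^2}\le\operatorname{erfc}x\le e^{-x^2}$. They give $S(n)\le1/T$, which implies condition 3. They also give
$$\sum_{j\le T/2}\Delta(j)\ge\frac{ce^{-4A/T}-1/T}Z\ge c'(\log T)^{-3/4}\ge n/T,$$
which is condition 2. ∎

### E.2 Proof of Theorem 9

Put $a=1/300$ and $\lambda=a^2/(2T)$. Two arms, called $A$ and $B$, have base reward 1 and influence $\lambda$. Their retention factors are $\gamma_A=e^{-a/T}$ and $\gamma_B=e^{-a^2/T}$. The two models differ in whether $A$ is arm 1 or arm 2. Any other arms have $b=\lambda=0$.

We claim that for $n\le T^{4/5}$, every sequence satisfies
$$\max G_T-G_T(\pi)\ge c\,\#\{t\le n:\pi_t\ne A\}.\tag{10}$$
Replacing a pull of an extra arm by $A$ gains at least $1/2$, so assume that only $A$ and $B$ are used. It suffices to remove a $B$-pull at any time $s\le n$, without creating another before time $n+1$, while gaining a positive constant. Let $r_1<\dots<r_P$ be the times of the $A$-pulls.

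If $P<T/4$, pull $A$ at time $s$. The gain is at least
$$\lambda\big[(3T/4-1)(1-a^2)-T/4\big]\ge\lambda T/4.$$

If $P\ge T/4$, let $i=\lceil P/2\rceil$ and $t=r_i\ge T/8>n$. Exchange the pulls at times $s$ and $t$. Using $1-x\le e^{-x}\le1-x+x^2/2$, the gain is at least
$$\lambda\Big[\frac aT\sum_{j\ne i}\big(|r_j-s|-|r_j-t|\big)-\frac32a^2T\Big].$$
Since $t$ is a median,
$$\sum_{j\ne i}\big(|r_j-s|-|r_j-t|\big)\ge2\sum_{j<i}r_j-nT\ge i(i-1)-nT\ge T^2/100.$$
The gain is thus at least $\lambda Ta/200$. This proves (10).

Now take $n=\lfloor T^{4/5}\rfloor$. Up to time $n$, the predictions of the two models differ by at most $an^2/T^2$, so their laws are within $a/2$ in total variation. Averaging (10) over the two models gives regret $\Omega(n)$.

For $\sigma_e=0$ and $\sigma_z=1$, take $n=\lfloor T^{2/3}\rfloor$ and reveal both satiation levels to the learner. Rewards are the same function of these levels in the two models. Each level has Gaussian transitions of unit variance, whose means differ by at most $a|s_t+u_t|/T$. Since $\mathbb E(s_t+u_t)^2\le4n^2$ for $t\le n$, the relative entropy is at most $4a^2n^3/T^2\le4a^2$. So (10) again gives $\Omega(n)$ for the noise-free regret. The noise changes any learner's expected total reward by at most $2\lambda T\sqrt T\le\sqrt T=o(n)$. ∎

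### E.3 Proof of Proposition 10

Take equal base rewards, $a=1/200$, $\gamma=1-1/T$ and $h_{11}(j)=-\frac aT\gamma^j\cos(\omega j)$. All other kernels are zero. Draw $\omega$ uniformly from $[0,\pi]$, and let $X_\omega=\sum_t(\mu_t-b)$. Note that $|X_\omega|\le aT/2$.

For every fixed pull sequence, orthogonality gives $\mathbb E_\omega\sum_t(\mu_t-b)^2\le a^2/2$. Hence, under the law of the model with zero kernels, the average of $|X_\omega|$ is at most $a\sqrt T$. For the same reason, the average total variation distance from that law is at most $a/2$. Every learner therefore has average gain at most $a\sqrt T+aT/400$.

Knowing $\omega$, one can draw a uniform phase $\phi$ and pull arm 1 independently with probability $(1+\cos(\omega t+\phi))/2$. Then $\mathbb E\,u_{1,t}u_{1,t-j}=\frac14+\frac18\cos(\omega j)$. The gain averaged over $\omega$ is
$$\frac a{16T}\sum_{j=1}^{T-1}(T-j)\gamma^j\ge\frac{aT}{200}.$$
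The best sequence does at least as well, so the average regret is $\Omega(T)$. ∎
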